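\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Identifiability of analytic generation time densities,
positive at zero, from bacterial counts at a single time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an age-dependent branching process in which each cell
either divides at a random age or never divides. Only the total
number of cells, dead and alive, is measured, at one fixed time.
Suppose that the possibly defective density of the generation time
is real analytic on $[0,\infty)$, that the first division has a
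smooth density of its own, and that both are positive at zero.
We prove that within this class the distribution of the count
determines the generation time density on the whole half-line,
and the density of the first division up to the time of measurement.
This remains true for quantitative PCR data with Gaussian error,
when the calibration constant, the error variance and the fixed
initial number of cells are all unknown. The offspring mean is
therefore identified at each antibiotic concentration separately.
If it is strictly decreasing in the concentration, we obtain on
compact parameter sets a consistent estimator of the minimal
inhibitory concentration, with no parametric dose--response model.
The proof reads the generation time from the logarithmic terms in
the blow-up of the generating function.
\end{abstract}

\section{Introduction}

A quantitative PCR (qPCR) assay of an antibiotic gives one number
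for each culture. The culture is stopped at a fixed time $T$ and its
genomes are counted, whether they belong to living or to dead cells.
From such data one wants to know whether the treated population is
still able to grow. The smallest concentration at which it is not is
the minimal inhibitory concentration (MIC).

Bogdanov, Kevei, Szalai and Virok \cite{BKSV} turned this into a
question on branching processes. They defined the MIC as the
concentration $c$ at which the offspring mean $m(c)$ falls to 1, and
wrote the measured cycle threshold (Ct) value as
\begin{equation} \label{eq:Ct}
C = a - \log_2 Z + \varepsilon,
\end{equation}
where $Z$ is the total count, $a$ is a calibration constant, and
$\varepsilon$ is an independent $N(0,\sigma^2)$ error. They pointed
out that the expected total count does not determine $m$. To proceed
they assumed that all cells divide or die in synchrony, with the same
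number of generations at every concentration, and that
$m(c) = 2/(1+\alpha c^\beta)$.

Real divisions are not synchronous, and an antibiotic may slow the
cell cycle or delay the first division as well as kill. All three
effects lower the mean count. We ask whether they can be separated
using the \emph{distribution} of the count at the single time $T$.

We show that they can, in a nonparametric class. Let $g$ be the
density of the age at division. Its total mass is the probability of
dividing at all, so $m = 2\int_0^\infty g$. Let $g_0$ be the
corresponding density for the initial cells. Assume that $g$ is real
analytic on $[0,\infty)$, that $g_0$ is smooth on $[0,T]$, and that
$g(0) > 0$ and $g_0(0) > 0$. Among such pairs the law of the count at
time $T$ determines $g$, and $g_0$ on $[0,T]$
(Theorem \ref{thm:main}). The law of the Ct value
\eqref{eq:Ct} determines in addition $a$, $\sigma$ and the initial
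number of cells (Proposition \ref{prop:Ct}). Nothing is assumed about
the way $g$ and $g_0$ depend on the concentration.

Without deaths, and with $g_0 = g$, our model is the binary process
of Bellman and Harris \cite{BH}. The idea of learning the generation
time from the fluctuations of the colony size goes back to Kendall
\cite{Kendall}, who related the variance of the size to the shape
parameter of a gamma distributed generation time. Barizien et
al.~\cite{Barizien} showed that the size distribution is strongly
affected by the initial cells and their first division. For this
reason Olay\'e et al.~\cite{Olaye}, whose question is closest to ours,
estimate the two parameters of a gamma law from repeated measurements
of the same growing population. The nonparametric estimator of
Hoffmann and Olivier \cite{HO} uses the lifetimes of individual cells.
These methods rely on large-time asymptotics. In that limit the
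normalized size satisfies a closed functional equation, which is
linear in the generation time law \cite{BH}. At a fixed time the
equation for the generating function involves all earlier times,
which are not observed. We are not aware of an earlier nonparametric
uniqueness theorem for the size of a Bellman--Harris process at one
finite time, even without deaths and with $g_0 = g$.

Our proof uses the singularity of the generating function at its
radius of convergence. Age dependence adds logarithmic terms to a
simple pole, and we show that the coefficients of the higher powers of
the logarithm separate the generation time from the unobserved past.
Singular expansions of nonlinear equations are a standard tool for
increasing trees, see Bergeron et al.~\cite{BFS}. Logarithmic
expansions of this kind are known as psi-series, see Hille
\cite{Hille}, and the device of treating $x$ and $x\log x$ as separate
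variables to prove convergence is used by Kichenassamy and Littman
\cite{KL}. The main new ingredient is a uniqueness statement for such
series, Lemma \ref{lemma:formal}.

Section \ref{sect:model} introduces the model and the equation for the
generating function. Section \ref{sect:ident} contains the
identifiability results, and Section \ref{sect:est} applies them to
the MIC. All proofs are in the Appendix.

\section{The age-dependent model} \label{sect:model}

Fix the concentration and the time of measurement $T > 0$. A newborn
cell divides into two newborn cells at an age in $\mathrm{d}t$ with
probability $g(t)\dd t$, where $g \geq 0$ and
$\int_0^\infty g \leq 1$. With the remaining probability it never
divides, because it is killed or permanently blocked. Such a cell is
still counted, so the time of its death plays no role. The offspring
mean is
\[
m = 2 \int_0^\infty g(t) \dd t,
\]
and the number of descendants of a newborn cell is almost surely
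finite if and only if $m \leq 1$.

The culture starts with a fixed number $x_0 \geq 1$ of founder cells.
These need not be newborn, and they may have to adapt to the medium.
A founder divides at a time in $\mathrm{d}t$ with probability
$g_0(t) \dd t$, where $g_0 \geq 0$ and $\int_0^T g_0 \leq 1$. We regard
$g_0$ as a function on $[0,T]$. Different cells behave independently.

We call the pair $(g,g_0)$ \emph{admissible} if
\begin{equation} \label{eq:adm}
\begin{split}
& g \text{ is real analytic on } [0,\infty), \quad g(0) > 0, \\
& g_0 \in C^\infty[0,T], \quad g_0(0) > 0.
\end{split}
\end{equation}
Analyticity is required at the point 0 too. Truncated normal,
truncated logistic and Gompertz densities, and their finite mixtures,
satisfy the condition on $g$ after multiplication by any positive
division probability. So does
$g(t) = b(t) \exp\{-\int_0^t (b + d)\}$ for analytic age-dependent
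division and death rates $b$ and $d$ with $b(0) > 0$. The value $g(0)$
may be arbitrarily small.

Let $Z_t$ be the total count at time $t$ when we start from one
newborn cell, that is, one plus the number of divisions up to $t$. Put
$G(t) = \int_0^t g$, and write $*$ for convolution on $[0,t]$. Since
$g$ is locally bounded,
$\E Z_t = 1 + \sum_{j \geq 1} 2^{j-1} \int_0^t g^{*j} < \infty$.
Conditioning on the first division, $F(t,s) = \E s^{Z_t}$ satisfies
\begin{equation} \label{eq:BH}
F = s(1 - G) + g * F^2, \qquad s \geq 0,
\end{equation}
where the value $\infty$ is allowed. The count at time $T$ arising
from one founder has generating function
\begin{equation} \label{eq:H-def}
H(s) = s\Big(1 - \int_0^T g_0 \Big)
+ \int_0^T g_0(y) F(T-y,s)^2 \dd y,
\end{equation}
and the count $Z$ in \eqref{eq:Ct} has generating function $H^{x_0}$.

We first rewrite \eqref{eq:BH} as a Riccati equation with memory. Put
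$\gamma = g(0)$, let $\rho$ be the solution of the linear Volterra
equation $\gamma \rho + g' + g' * \rho = 0$, and define
\[
k = \rho', \qquad \chi = \gamma^{-1} (g_0 + g_0 * \rho).
\]

\begin{lemma} \label{lemma:riccati}
Let $(g,g_0)$ be admissible. Then $\rho$ is real analytic on
$[0,\infty)$, $\chi \in C^\infty[0,T]$, and $\chi(0) > 0$. As long as
$F$ is finite,
\begin{align}
\partial_t F & = \gamma F^2 - \rho(0) F - k * F + s(\rho - \gamma),
\qquad F(0,s) = s, \label{eq:ric} \\
H(s) & = s(1 - \chi(T)) + \chi(0) F(T,s)
+ \int_0^T \chi'(y) F(T-y,s) \dd y. \label{eq:H}
\end{align}
The pair $(\gamma,\rho)$ determines $g$, and $(\gamma,\rho,\chi)$
determines $g_0$. If $k \equiv 0$, then
$g(t) = \gamma e^{-\rho(0) t}$.
\end{lemma}

Thus $k$ measures the departure from the Markov birth and death
process. For instance, $k(0) = -(\log g)''(0)$.

\section{Identification of the offspring mean} \label{sect:ident}

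\begin{theorem} \label{thm:main}
Let $T > 0$. If two pairs that are admissible in the sense of
\eqref{eq:adm} give the same distribution for the total count at time
$T$ arising from one founder, then they have the same $g$ on
$[0,\infty)$ and the same $g_0$ on $[0,T]$. In particular, they have
the same offspring mean.
\end{theorem}

Taking $g_0 = g$ and $\int_0^\infty g = 1$, we see that among binary
Bellman--Harris processes with an analytic lifetime density positive
at zero, the law of the population size at any one positive time
determines the process.

The theorem carries over to the actual measurements.

\begin{proposition} \label{prop:Ct}
Assume that $a \in \R$, $\sigma \geq 0$, $x_0 \in \{1,2,\ldots\}$, and
$(g,g_0)$ is admissible. Then the distribution of the Ct value
\eqref{eq:Ct} determines $(a,\sigma,x_0,g,g_0)$ among all such
parameters.
\end{proposition}

Theorem \ref{thm:main} rests on two lemmas. For large $s$ the solution
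of \eqref{eq:ric} blows up in finite time, and for one value $s_*$ it
does so exactly at time $T$. The first lemma describes $F$ near
$(T,s_*)$. In it $T + w(s)$ plays the role of the blow-up time, and
$x$ is the time left until blow-up.

\begin{lemma} \label{lemma:exp}
Let $g$ be real analytic on $[0,\infty)$ with $g(0) > 0$, and let
$T > 0$. There exist $s_* \in (1,\infty)$, $\eta \in (0,T)$, and a
real analytic function $w = w(s)$ near $s_*$, with $w(s_*) = 0$ and
$w'(s_*) < 0$, such that the following hold.
\begin{enumerate}
\item[(i)] $F(T,s) < \infty$ for $0 \leq s < s_*$, and
$F(T,s_*) = \infty$. For each $t < T$ there is an $s' > s_*$ with
$F(t,s') < \infty$.
\item[(ii)] For $0 \leq y \leq \eta$ and $s < s_*$ close to $s_*$,
\begin{equation} \label{eq:F-u}
\gamma F(T-y,s) - \frac{\rho(0)}{2} = u(w+y,w),
\end{equation}
where
\begin{equation} \label{eq:series}
u(x,w) = \frac{1}{x} + v(x,w), \qquad
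v(x,w) = \sum_{p \geq 0} \sum_{j \geq l \geq 0}
v_{pjl} \, w^p x^j (\log x)^l .
\end{equation}
The coefficients are real. The series converges absolutely and
uniformly, and $|v| \leq 1$, for complex $w$ near $0$ and
$0 < |x| \leq 3\eta/2$, $|\arg x| \leq \pi$.
\item[(iii)] With a function $h$ analytic near $(0,0)$,
\begin{equation} \label{eq:u}
- \partial_x u = u^2 + h(x,w) + k(-x) \log x
+ \int_0^x k(y-x) v(y,w) \dd y .
\end{equation}
\end{enumerate}
\end{lemma}

The function $h$ contains the unobserved past of the process. It
depends on two variables, while the data concern only the diagonal
$x = w$, and even there we see $u$ only through the unknown change of
variable $w(s)$ and the unknown kernel $\chi$ in \eqref{eq:H}. The
second lemma says that this is nevertheless enough. It is a statement
about formal series, in which integrals are taken term by term and
$\log \omega(w)$ means $\log w + \log(\omega(w)/w)$.

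\begin{lemma} \label{lemma:formal}
For $i = 1,2$ let $k_i(x)$, $q_i(x)$, $h_i(x,w)$ be real formal power
series, and let $u_i = 1/x + v_i$ be a formal series of the form
\eqref{eq:series} that satisfies \eqref{eq:u} with $k_i$ and $h_i$.
Put
\begin{equation} \label{eq:D}
D_i(w) = u_i(w,w) + \int_0^w q_i(y-w) v_i(y,w) \dd y .
\end{equation}
Let $\omega(w) = w + O(w^2)$ be a power series. Assume that $k_1$ and
$k_2$ are not both zero, and that $D_1(w) - D_2(\omega(w))$ contains
no power of $\log w$ higher than the first. Then $k_1 = k_2$,
$q_1 = q_2$, $u_1 = u_2$, and $\omega(w) = w$.
\end{lemma}

The excluded case $k_1 = k_2 = 0$ is the Markov case, which we treat
separately by letting $s \to -\infty$.

\section{Estimation of the MIC} \label{sect:est}

Write $\theta = (a,\sigma,x_0,g,g_0)$, and let $\|\cdot\|$ be the sum
of the norms of the components in
$\R^3 \times L^1(0,\infty) \times L^1(0,T)$. Let $\Theta$ be a compact
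set of parameters satisfying the assumptions of Proposition
\ref{prop:Ct}.

The set $\Theta$ may be infinite dimensional. For example, fix
positive constants $r, M, M_0, M_1, \ldots$, and require that
$|a|, \sigma, x_0 \leq M$, that $g(0), g_0(0) \geq r$, that
$|g_0^{(j)}| \leq M_j$ for all $j$, and that $g$ is holomorphic with
$|g(t)| \leq M e^{-r \operatorname{Re} t}$ within distance $r$ of
$[0,\infty)$. This set is compact by the theorems of Montel and
Arzel\`a--Ascoli.

Given $N$ independent Ct values at one concentration, we use the
minimum distance method of Wolfowitz \cite{Wolfowitz}. Let
$\widehat \theta \in \Theta$ be a measurable minimizer of the L\'evy
distance between the law of \eqref{eq:Ct} and the empirical
distribution, and put $\widehat m = 2 \int_0^\infty \widehat g$. If
this is done at concentrations
$c_- = c_1 < \ldots < c_K = c_+$, put
\[
\widehat \vartheta = \min \{ c_j : \widehat m(c_j) \leq 1 \},
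\]
with $\widehat \vartheta = c_+$ if the set is empty.

\begin{proposition} \label{prop:est}
For each $\epsilon > 0$ there is a $\delta > 0$ such that for all $N$
\[
\sup_{\theta \in \Theta}
\p_\theta \big( \| \widehat \theta - \theta \| > \epsilon \big)
\leq 2 e^{-2N\delta^2}.
\]
Assume further that $\theta(c) \in \Theta$ for all
$c \in [c_-,c_+]$, that $m(c)$ is strictly decreasing, and that the
MIC $\vartheta = \inf\{ c : m(c) \leq 1 \}$ lies in $(c_-,c_+)$. If
$N \to \infty$, $\max_j (c_{j+1} - c_j) \to 0$ and $\log K = o(N)$,
then $\widehat \vartheta$ is a weakly consistent estimator of
$\vartheta$.
\end{proposition}

Here $x_0$ stays bounded, whereas in \cite{BKSV} it tends to infinity.
The information we use lies in the fluctuations between cultures,
which a large inoculum averages out.

\section{Conclusion}

In the class \eqref{eq:adm} killing, a slower cell cycle and a delayed
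first division cannot imitate each other. The distribution of the Ct
value at one time and one concentration determines both division time
densities, and hence whether the population is supercritical.

The assumptions are real restrictions. Some condition like analyticity
is needed to determine $m$, since the data do not depend on the values
of $g$ beyond $T$. We do not know whether a merely smooth $g$ with
$g(0) > 0$ is determined on $[0,T]$. If $g$ vanishes near zero, then
the count is bounded and its law consists of finitely many numbers.
The intermediate case, where $g(0) = 0$ but $g$ is positive on
$(0,\infty)$, is not covered by our proof. It includes lognormal
densities and gamma densities with shape parameter larger than 1. The
synchronous model of \cite{BKSV} has no density and is not a special
case of ours. Finally, the constant $\delta$ in Proposition
\ref{prop:est} comes from compactness, so we obtain no rate of
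convergence and make no claim for small samples.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lemma:riccati}]
For each $L$ the function $g$ is holomorphic, with bounded derivative,
in a bounded convex complex neighborhood of $[0,L]$. The Neumann series
for $\rho$, with convolutions taken along segments, converges uniformly
there. So $\rho$ is analytic, $\chi$ is smooth, and
$\chi(0) = g_0(0)/\gamma > 0$. Integrating the equation of $\rho$ gives
\begin{equation} \label{eq:g-rho}
g + g * \rho = \gamma .
\end{equation}
If $F(t,s)$ is finite, then $F(\cdot,s)$ is bounded on $[0,t]$, and by
\eqref{eq:BH} it is continuously differentiable there, with
$\partial_t F = -sg + \gamma F^2 + g' * F^2$. Add to this equation its
convolution with $\rho$. By \eqref{eq:g-rho} and the definition of
$\rho$,
\[
\partial_t F + \rho * \partial_t F = \gamma F^2 - \gamma s .
\]
Integration by parts gives \eqref{eq:ric}. Substituting the same
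expression for $F^2$ into \eqref{eq:H-def} gives
$H = s + (\chi * \partial_t F)(T)$, and integration by parts gives
\eqref{eq:H}. For known $\gamma$, $\rho$ and $\chi$, equation
\eqref{eq:g-rho} and the definition of $\chi$ are Volterra equations of
the second kind for $g$ and $g_0$, so they have unique solutions. For
constant $\rho$ the solution of \eqref{eq:g-rho} is
$\gamma e^{-\rho(0)t}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:exp}]
The letter $M$ denotes constants that depend only on $g$ and $T$.

\smallskip
\emph{Step 1: the blow-up.}
The $j$th Picard iterate of \eqref{eq:BH}, started from 0, is the
expectation of $s^{Z_t}$ on the event that only the first $j$
generations appear by time $t$. Hence $F$ is the smallest nonnegative
solution. A continuous solution on $[0,t]$ persists under a small
change of $s$, by the implicit function theorem in $C[0,t]$, and it is
nonnegative for $s > 0$. Therefore
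\begin{equation} \label{eq:open}
\{ s \geq 1 : F(t,s) < \infty \}
\text{ is open in } [1,\infty) \text{ for each } t.
\end{equation}
For $s \geq 1$ the function $F$ is nondecreasing in $t$ and
$F \geq s$. So \eqref{eq:ric} implies
\begin{equation} \label{eq:crude}
| \partial_t F - \gamma F^2 | \leq M F
\end{equation}
for $t \leq T$, as long as $F$ is finite. In particular
$\partial_t (1/F) \leq -\gamma/2$ once $F \geq 2M/\gamma$. Thus, if
$F(T,s) < \infty$,
\begin{equation} \label{eq:apriori}
F(t,s) \leq \max \Big\{ \frac{2M}{\gamma},
\frac{2}{\gamma (T-t)} \Big\}, \qquad t < T.
\end{equation}
Let $s_* = \sup \{ s : F(T,s) < \infty \}$. It is finite by
\eqref{eq:apriori} at $t = 0$. By \eqref{eq:open}, $s_* > 1$ and
$F(T,s_*) = \infty$. By monotone convergence \eqref{eq:apriori} holds
at $s_*$, and (i) follows from \eqref{eq:open}. Almost surely no
division occurs at time $T$, so $F(t,s_*) \uparrow \infty$ as
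$t \uparrow T$. Now \eqref{eq:crude} gives
$\gamma F(T-x,s_*) \sim 1/x$ as $x \downarrow 0$.

Put $Y = \gamma F - \rho(0)/2$. By \eqref{eq:ric},
\begin{equation} \label{eq:Y}
\partial_t Y = Y^2 - k * Y + P, \qquad
P(t,s) = \gamma s (\rho(t) - \gamma) - \frac{\rho(0)\rho(t)}{2}
+ \frac{\rho(0)^2}{4}.
\end{equation}
At $(t,s) = (T-x,s_*)$ we have $P - k*Y = O(|\log x|)$. Hence the
derivative of $1/Y$ in $x$ is $1 + O(x^2 |\log x|)$, and
\begin{equation} \label{eq:first}
Y(T-x,s_*) = \frac{1}{x} + O(x |\log x|).
\end{equation}

\emph{Step 2: a fixed point equation.}
Choose $r > 0$ such that $\rho$ and $k$ are holomorphic and bounded
within distance $r$ of $[0,T]$. Let $\eta$ be small, and put
$t_0 = T - \eta$, $R = 2\eta$, $\Lambda = \log (1/R)$, and
$\ell = \log x$. The function
\[
W(t,s) = P(t,s) - \int_0^{t_0} k(t-t') Y(t',s) \dd t'
\]
is holomorphic for $|t - T| < r$ and $s$ in a complex neighborhood of
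$s_*$, by (i). By \eqref{eq:apriori} we have $|W| \leq M\Lambda$ there,
if the neighborhood, which depends on $\eta$, is small enough.

For a parameter $b$ we look for a solution of \eqref{eq:Y} on
$[t_0,t_0+b)$ in the form $Y(t_0+b-x,s) = u(x) = 1/x + v(x)$. The
equation becomes
\begin{equation} \label{eq:u-b}
-u'(x) = u(x)^2 + W(t_0+b-x,s) - \int_x^b k(y-x) u(y) \dd y .
\end{equation}
For any smooth function $\psi$ and bounded $v$,
\begin{equation} \label{eq:split}
- \int_x^b \psi(y-x) u(y) \dd y
= \psi(-x) \ell + \int_0^x \psi(y-x) v(y) \dd y - S_\psi(x),
\end{equation}
where
\[
S_\psi(x) = \psi(-x) \log b
+ \int_x^b \frac{\psi(y-x) - \psi(-x)}{y} \dd y
+ \int_0^b \psi(y-x) v(y) \dd y .
\]
Let $Jf(x) = x^{-2} \int_0^x y f(y) \dd y$. For bounded continuous $v$,
equation \eqref{eq:u-b} is equivalent to $v = \cT v$, where
\[
\cT v = - J \Big[ x \Big( v^2 + W(t_0+b-x,s) - S_k + k(-x)\ell
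+ \int_0^x k(y-x) v(y) \dd y \Big) \Big].
\]

Let $\cA$ be the Banach algebra of series
$f = \sum_{j \geq l \geq 0} f_{jl} x^j \ell^l$ with finite norm
$\|f\| = \sum |f_{jl}| R^j \Lambda^l$. For small $\eta$ we have
$|x \log x| \leq R\Lambda$, and so $|f(x)| \leq \|f\|$, whenever
$0 < |x| \leq 3\eta/2$ and $|\arg x| \leq \pi$. For integers $p > l$
and $\Lambda \geq 2$, the element
\begin{equation} \label{eq:int}
\int_0^x y^{p-1} (\log y)^l \dd y
= x^p \sum_{j=0}^l \frac{(-1)^j \, l!}{(l-j)! \, p^{j+1}} \ell^{l-j}
\end{equation}
has norm at most $2R^p \Lambda^l/p$. Thus $\|J\| \leq 1$, and
integration from 0 has norm at most $2R$. Expanding $k(y-x)$ in powers
of $x$ and $y$, we get
$\| \int_0^x k(y-x) v(y) \dd y \| \leq MR \|v\|$. Also
$\| x k(-x) \ell \| \leq MR\Lambda$.

Let $b$ be complex with $|b - \eta| < \eta/2$. The function $S_k$ is
holomorphic in $|x| < r/2$. Its first two terms are bounded there by
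$M\Lambda$, and the last by $MR\|v\|$. By Cauchy's estimates the same
bounds hold in the norm of $\cA$, and likewise
$\|W(t_0+b-x,s)\| \leq M\Lambda$. Hence on the unit ball of $\cA$
\[
\| \cT v \| \leq MR\Lambda, \qquad
\| \cT v - \cT \widetilde v \| \leq MR \| v - \widetilde v \|.
\]
For small $\eta$ there is a unique fixed point $v(\cdot\,;b,s)$ in the
ball. As a uniform limit of iterates it is holomorphic in $(b,s)$, and
it has real coefficients for real $(b,s)$.

\smallskip
\emph{Step 3: matching at $t_0$.}
For $(b,s) = (\eta,s_*)$ the same bounds make $\cT$ a contraction of
the unit ball of bounded continuous functions on $(0,\eta]$. By
\eqref{eq:first}, $Y(T-x,s_*) - 1/x$ is a fixed point in that ball, so
it equals $v(x;\eta,s_*)$. Therefore
\[
\Xi(b,s) = \frac{1}{b} + v(b;b,s) - Y(t_0,s)
\]
vanishes at $(\eta,s_*)$. At this point Cauchy's estimate gives
$\partial_b \Xi \leq -\eta^{-2} + 2\eta^{-1} < 0$. Since
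$\partial_s F(t,s_*)$ is nondecreasing in $t$ and at least 1, we have
$|\partial_s W| \leq M \partial_s F(t_0,s_*)$ at $s = s_*$.
Differentiating the fixed point equation yields
$\| \partial_s v \| \leq MR \, \partial_s F(t_0,s_*)$. So
\[
\partial_s \Xi \leq (MR - \gamma) \, \partial_s F(t_0,s_*) < 0
\]
for small $\eta$. By the implicit function theorem $\Xi = 0$ has an
analytic solution $b = \eta + w(s)$, with $w(s_*) = 0$ and
$w'(s_*) < 0$.

We use $w$ as the parameter in place of $s$. For $s < s_*$ close to
$s_*$ we have $w > 0$, and the functions $u(T+w-t)$ and $Y(t,s)$ solve
the same equation on $[t_0,T]$, with the same value at $t_0$. By
Gronwall's inequality they agree, which proves (ii). Statement (iii)
follows from \eqref{eq:u-b} and \eqref{eq:split}, with
$h = W(T+w-x,s) - S_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:formal}]
Let $\nu$ be the smaller of the orders of vanishing of $k_1$ and $k_2$
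at 0. Write $k_i(-x) = \kappa_i x^\nu + O(x^{\nu+1})$, and put
\[
n = \nu + 2, \qquad \ell = \log x, \qquad \xi = x^n \ell .
\]
We use the same letters $\ell$ and $\xi$ after setting $x = w$.

\smallskip
\emph{Step 1: weights.}
Every monomial $w^p x^j \ell^l$ of $v_i$ satisfies $j - nl \geq -1$.
Indeed, \eqref{eq:u} reads
\[
\partial_x (x^2 v_i) = - x^2 \Big( v_i^2 + h_i + k_i(-x)\ell
+ \int_0^x k_i(y-x) v_i \dd y \Big).
\]
The terms of $v_i$ containing $x^j$ come from the terms of the bracket
containing $x^{j-1}$, which involve only lower terms of $v_i$. By
induction these terms of the bracket satisfy $j - 1 - nl \geq -2$, and
by \eqref{eq:int} integration does not raise the power of $\ell$.

Define the \emph{weight} of $w^p x^j \ell^l$ as $p + j - nl$. Then
$u_i$ has weight at least $-1$, meaning that all its monomials do. Let
$\partial$ denote differentiation in $x$ with $\ell$ held constant, and
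let $I(x^j \ell^l) = x^{j+1}\ell^l/(j+1)$ for $j \geq 0$. These
operations change the weight by $-1$ and $+1$. On each monomial, true
differentiation and true integration from 0 differ from them only by
terms of higher weight. Similarly, if
$\omega = w + \Gamma w^{d+1} + \ldots$ with $d \geq 1$, then
\begin{equation} \label{eq:subst}
\omega^j (\log \omega)^l = w^j \ell^l + j \Gamma w^{j+d} \ell^l
+ \text{terms of weight larger than } j - nl + d .
\end{equation}

\emph{Step 2: the lowest weight.}
The part of $u_i$ of weight $-1$ has the form $U_i(\xi)/x$ with
$U_i(0) = 1$. The terms of weight $-2$ in \eqref{eq:u} give
$U_i - n\xi U_i' = U_i^2 + \kappa_i \xi$. The unique solution is
\[
U_i = 1 + \sum_{l \geq 1} e_l \kappa_i^l \xi^l, \qquad
-(nl+1) e_l = \mathbf{1}_{\{l=1\}} + \sum_{0<j<l} e_j e_{l-j},
\]
and every $e_l$ is negative. The part of $D_1(w) - D_2(\omega(w))$ of
weight $-1$ is $(U_1(\xi) - U_2(\xi))/w$. Its coefficient of $\xi^3$
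vanishes by assumption, so $\kappa_1 = \kappa_2 =: \kappa \neq 0$.
Write $U = U_1 = U_2$ and $u_0 = U(\xi)/x$.

We need a few formulas for $u_0$. Put $V = \kappa x^\nu \ell$, so that
$-\partial u_0 = u_0^2 + V$. Define
\[
\varphi = x \Phi(\xi), \qquad
\Phi(\xi) = \sum_{l \geq 0} \varphi_l \xi^l, \qquad
\varphi_0 = 1, \quad nl(nl+1) \varphi_l = -\kappa \varphi_{l-1}.
\]
Then $\partial^2 \varphi = -V\varphi$, hence
$u_0 = \partial \varphi/\varphi$ and $U = 1 + n\xi\Phi'/\Phi$. The
function $\Phi$ is entire of order $1/2$, so by Hadamard's theorem it
has a zero $\xi_0 \neq 0$. Thus $U$ is meromorphic in the plane, with
a simple pole at $\xi_0$.

Write $\Phi^2 = \sum_{l \geq 0} b_l \xi^l$, so that $b_0 = 1$, and put
$b_{-1} = 0$. The square of $\varphi$ satisfies the classical equation
$\partial^3 (\varphi^2) + 4V \partial (\varphi^2)
+ 2 (\partial V) \varphi^2 = 0$. Comparing coefficients, all $b_l$ with
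$l \geq 0$ are nonzero, and
\begin{equation} \label{eq:ratio}
\frac{b_{l-1}}{b_l} = - \frac{z(z+1)(z+2)}{\kappa (4z - 2\nu)},
\qquad z = nl, \quad l \geq 1.
\end{equation}
Finally,
$\varphi^2 \partial u_0 = \varphi \, \partial^2 \varphi
- (\partial \varphi)^2$, and applying $\partial$ to this gives
$-(\partial V) \varphi^2$. Therefore
\begin{equation} \label{eq:du0}
\varphi^2 \partial u_0
= -1 - \kappa \nu \sum_{l \geq 1} \frac{b_{l-1}}{nl} \xi^l .
\end{equation}

\emph{Step 3: the induction.}
We prove for every $d \geq 1$ that $u_1 - u_2$ has weight at least
$d-1$, and that
\begin{equation} \label{eq:hyp}
\begin{split}
(k_1 - k_2)(-x) & = B x^{\nu+d} + O(x^{\nu+d+1}), \\
(q_1 - q_2)(-x) & = Q \frac{x^{d-1}}{(d-1)!} + O(x^d), \\
\omega(w) & = w + \Gamma w^{d+1} + O(w^{d+2})
\end{split}
\end{equation}
for some constants $B, Q, \Gamma$. This implies the lemma. The case
$d = 1$ holds by Step 2. Assume the statement for $d$, and let $\Delta$
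be the part of $u_1 - u_2$ of weight $d-1$. We have to show that
$\Delta = 0$ and $B = Q = \Gamma = 0$.

Subtract the two equations \eqref{eq:u}. The difference of the
integral terms has weight at least $\nu + d$. So the terms of weight
$d-2$ give
\[
- \partial \Delta = 2 u_0 \Delta
+ \sum_{j=0}^{d-2} A_j x^j w^{d-2-j} + B x^{d-2} \xi ,
\]
where the sum is the homogeneous part of $h_1 - h_2$ of degree $d-2$.
It is empty for $d = 1$. Multiply by $\varphi^2$. Since every monomial
of $\varphi^2 \Delta$ contains $x^2$, we may integrate, and obtain
\begin{equation} \label{eq:Delta}
\varphi^2 \Delta = - \sum_{l \geq 0} \xi^l
\Big( \sum_{j=0}^{d-2} \frac{A_j b_l \, x^{j+3} w^{d-2-j}}{nl+j+3}
+ \frac{B b_{l-1} \, x^{d+1}}{nl+d+1} \Big).
\end{equation}

By assumption, the part of $D_1(w) - D_2(\omega(w))$ of weight $d-1$
equals $w^{d-1}(E_0 + E_1 \xi)$ for some constants $E_0, E_1$.
Computing it from \eqref{eq:D}, \eqref{eq:subst} and \eqref{eq:hyp}, we
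find that at $x = w$
\begin{equation} \label{eq:level}
\Delta + Q \, I^d (u_0 - 1/x) - \Gamma w^{d+1} \partial u_0
= w^{d-1} (E_0 + E_1 \xi).
\end{equation}
Each term is $w^{d-1}$ times a power series in $\xi$. By
\eqref{eq:du0} and \eqref{eq:Delta}, the series of the first and third
terms are entire functions divided by $\Phi^2$, so they are
meromorphic in the plane. Write
$I^d(u_0 - 1/x) = x^{d-1} \Pi(\xi)$. Then
\[
\prod_{j=0}^{d-1} \Big( n\xi \frac{\mathrm{d}}{\mathrm{d}\xi} + j \Big)
\Pi = U - 1 .
\]
If $Q \neq 0$, then $\Pi$ is meromorphic by \eqref{eq:level}. At
$\xi_0$ the left-hand side above is then either regular, or has a pole
of order at least $d + 1 \geq 2$. But $U$ has a simple pole there.
Hence $Q = 0$.

Now multiply \eqref{eq:level} by $\varphi^2/w^{d+1}$ and compare the
coefficients of $\xi^l$. For $l = 0$ we get
\begin{equation} \label{eq:l0}
\Gamma = E_0 + \sum_{j=0}^{d-2} \frac{A_j}{j+3}.
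\end{equation}
For $l \geq 1$ we divide by $b_l$ and use \eqref{eq:ratio}. With
$z = nl$ this gives
\begin{equation} \label{eq:rational}
E_0 + \sum_{j=0}^{d-2} \frac{A_j}{z+j+3}
= \frac{z(z+1)(z+2)}{\kappa(4z-2\nu)}
\Big( E_1 + \frac{B}{z+d+1} - \frac{\Gamma \kappa \nu}{z} \Big).
\end{equation}
This holds for infinitely many $z$, so it is an identity of rational
functions. The left-hand side is bounded as $z \to \infty$. This forces
first $E_1 = 0$, and then $B = \Gamma \kappa \nu$. The right-hand side
becomes
\[
- \frac{B (d+1)(z+1)(z+2)}{\kappa (4z-2\nu)(z+d+1)} .
\]
Unless $B = 0$, it has a pole at $z = \nu/2 \geq 0$, where the
left-hand side is regular. So $B = 0$, and both sides of
\eqref{eq:rational} vanish. Hence $E_0 = 0$ and all $A_j = 0$. Now
$\Gamma = 0$ by \eqref{eq:l0}, and $\Delta = 0$ by \eqref{eq:Delta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: the expansion of $H$.}
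Consider one admissible pair. By Lemma \ref{lemma:exp}(i), the part of
the integral in \eqref{eq:H} over $[\eta,T]$ is analytic near $s_*$. So
by \eqref{eq:F-u}, for small $w > 0$,
\begin{equation} \label{eq:H-u}
\gamma H(s) = \chi(0) u(w,w)
+ \int_0^\eta \chi'(y) u(w+y,w) \dd y + f_0(w),
\end{equation}
where $f_0$ is analytic near 0. Put $q = -\chi'/\chi(0)$, and extend it
smoothly to $\R$. Apply \eqref{eq:split} with $\psi = q$, $x = w$ and
$b = w + \eta$. The resulting term $S_q$ is a smooth function of $w$
near 0. Hence
\begin{equation} \label{eq:H-exp}
\frac{\gamma}{\chi(0)} H(s) = f(w) + q(-w) \log w + D(w),
\end{equation}
where $f$ is smooth near 0 and $D$ is defined as in \eqref{eq:D}.

Replacing $f$ and $q$ by their Taylor series and using
\eqref{eq:series}, we obtain an asymptotic expansion of
\eqref{eq:H-exp} to all orders as $w \downarrow 0$. It has the form
$\sum_{j \geq -1} w^j P_j(\log w)$ with polynomials $P_j$, and such an
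expansion is unique. In particular,
\begin{equation} \label{eq:pole}
H(s) \sim \frac{\chi(0)}{\gamma \, w(s)}, \qquad
F(T,s) \sim \frac{1}{\gamma \, w(s)}, \qquad s \uparrow s_* .
\end{equation}
So $s_*$ is the radius of convergence of $H$.

Now take two admissible pairs with the same $H$, and mark their
quantities with the indices 1 and 2. They have the same $s_*$. In Steps
2 and 3 we show that their generation time densities $g_1$ and $g_2$
agree.

\smallskip
\emph{Step 2: $k_1$ and $k_2$ are not both identically zero.}
For $\lambda > 0$, change the time unit in the second model. That is,
replace $g(t)$, $g_0(t)$ and $T$ by $\lambda g(\lambda t)$,
$\lambda g_0(\lambda t)$ and $T_2 = T/\lambda$. This leaves $H$, and
$F$ at the time of measurement, unchanged, while $\gamma_2$ is
multiplied by $\lambda$. By \eqref{eq:pole}, $w_2'(s_*)$ is divided by
$\lambda$. Choose $\lambda$ such that $w_2'(s_*) = w_1'(s_*)$. In the
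rest of this step the index 2 refers to the rescaled model.

We have $w_2 = \omega(w_1)$ with an analytic
$\omega(w) = w + O(w^2)$, and \eqref{eq:pole} gives
$\chi_1(0)/\gamma_1 = \chi_2(0)/\gamma_2$. By \eqref{eq:H-exp}, the
expansion of $D_1(w) - D_2(\omega(w))$ contains at most the first power
of $\log w$. Since $k_1$ and $k_2$ are analytic, their Taylor series at
0 are not both zero, and Lemma \ref{lemma:formal} applies. The series of
$k_i$, $u_i$ and $\omega$ converge. We conclude that $k_1 = k_2$ on
$[0,\infty)$, that $w_1 = w_2$ near $s_*$, and that $u_1 = u_2$ for
small arguments. By \eqref{eq:F-u},
\[
\gamma_1 F_1(T,s) - \frac{\rho_1(0)}{2}
= \gamma_2 F_2(T_2,s) - \frac{\rho_2(0)}{2}
\]
for $s$ slightly below $s_*$, and hence as power series in $s$. Taking
$s = 0$ gives $\rho_1(0) = \rho_2(0)$, and then $s = 1$ gives
$\gamma_1 = \gamma_2$. By Lemma \ref{lemma:riccati}, $g_1 = g_2$. The
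coefficients of $s$ give $G_1(T) = G_1(T_2)$. As $g_1$ is analytic and
not identically zero, $G_1$ is strictly increasing. So $T_2 = T$ and
$\lambda = 1$, and the original densities agree.

\smallskip
\emph{Step 3: $k_1 \equiv k_2 \equiv 0$.}
In each model $g(t) = \gamma e^{-(\gamma+\mu)t}$, where $\mu \geq 0$
because $\int_0^\infty g \leq 1$. Equation \eqref{eq:ric} becomes
\[
\partial_t F = \gamma F^2 - (\gamma+\mu) F + \mu s, \qquad F(0,s) = s.
\]
For $s < 0$ the right-hand side has real roots $F_\pm$ with
$s < F_- \leq 0 < F_+$, so the solution exists for all $t \geq 0$. Thus
\eqref{eq:H} gives the real analytic continuation of $H$ to
$(-\infty,1)$. For $s < 0$ the difference $X = F_- - F$ is positive and
satisfies $\partial_t X \leq -\gamma X^2$, so
$X \leq \min\{ |s|, 1/(\gamma t) \}$. Since
$F_- = -\sqrt{\mu|s|/\gamma} + O(1)$, we obtain
\[
H(s) = s(1 - \chi(T)) - \chi(T) \sqrt{\mu |s|/\gamma} + O(\log |s|),
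\qquad s \to -\infty .
\]
Here $\gamma \chi(T) = g_0(T) + (\gamma+\mu) \int_0^T g_0 > 0$. So $H$
determines $\chi(T)$, and then $\mu/\gamma$. It follows that
$F_2(t,s) = F_1(\lambda t,s)$ with $\lambda = \gamma_2/\gamma_1$. By
Lemma \ref{lemma:exp}(i) both functions $F_i(\cdot,s_*)$ become
infinite exactly at $T$. Hence $\lambda = 1$ and $g_1 = g_2$.

\smallskip
\emph{Step 4: the first division.}
The two models now have the same $\gamma$, $\rho$ and $F$. By Lemma
\ref{lemma:riccati} it remains to show that
$\psi = \chi_1 - \chi_2$ vanishes. By \eqref{eq:H}, as power series in
$s$,
\begin{equation} \label{eq:psi}
- s \psi(T) + \psi(0) F(T,s) + \int_0^T \psi'(y) F(T-y,s) \dd y = 0 .
\end{equation}
Suppose that $\psi \not\equiv 0$, and let
$y_0 = \inf \{ y : \psi(y) \neq 0 \} < T$. The identity \eqref{eq:psi}
remains true if we replace $T$ by $T - y_0$ and $\psi$ by
$\psi(y_0 + \cdot)$. So we may assume that $y_0 = 0$, and we apply
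Lemma \ref{lemma:exp} with the new $T$.

As $s \uparrow s_*$, the integral in \eqref{eq:psi} is $O(|\log w|)$,
while $F(T,s)$ is of order $1/w$. Hence $\psi(0) = 0$. As in
\eqref{eq:H-u}, it follows that
\[
L(w) = \int_0^\eta \psi'(y) \Big( \frac{1}{w+y} + v(w+y,w) \Big) \dd y
\]
agrees for small $w > 0$ with a function holomorphic near 0. By Lemma
\ref{lemma:exp}(ii), $L$ is holomorphic in a small disc around 0 slit
along the negative axis. So its limits from above and from below at
$w = -y_1$ are equal, for all small $y_1 > 0$.

By the Sokhotski--Plemelj formula, the term $1/(w+y)$ contributes a
jump of modulus $2\pi |\psi'(y_1)|$. The two limits of $v(w+y,w)$ agree
for $y > y_1$, and differ by at most 2 for $y < y_1$. Therefore
\[
\pi |\psi'(y_1)| \leq \int_0^{y_1} |\psi'(y)| \dd y
\]
for all small $y_1 > 0$. By Gronwall's inequality $\psi' = 0$ near 0.
Since $\psi(0) = 0$, this contradicts $y_0 = 0$.
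\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Ct}]
The characteristic function of $C$ is $e^{-\sigma^2 y^2/2}$ times that
of the discrete variable $a - \log_2 Z$. The latter is almost periodic,
so it does not tend to 0 as $y \to \infty$. Hence the law of $C$
determines $\sigma$, and then the law of $a - \log_2 Z$.

Since $0 < G(t) < 1$ for all $t > 0$, the possible counts from one
founder are all integers from 1 on, or all integers from 2 on. So the
support of $Z$ is $\{ z_0, z_0+1, \ldots \}$ for some $z_0 \geq 1$. The
two rightmost atoms of $a - \log_2 Z$ are at distance
$\log_2(1 + 1/z_0)$. This determines $z_0$, then $a$, and then the
generating function $H^{x_0}$ of $Z$. By \eqref{eq:pole}, $H^{x_0}$
grows like a constant times $(s_* - s)^{-x_0}$ at its radius of
convergence. This determines $x_0$, hence $H$, and Theorem
\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:est}]
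By \eqref{eq:BH} the probabilities $\pi_j(t) = \p(Z_t = j)$ satisfy
$\pi_1 = 1 - G$, and $\pi_j = g * \sum_{0<l<j} \pi_l \pi_{j-l}$ for
$j \geq 2$. By induction each $\pi_j \in C[0,T]$ depends continuously
on $g \in L^1$. By \eqref{eq:H-def} each coefficient of $H$ is
continuous in $(g,g_0)$. So the law of $C$ is a continuous function of
$\theta$ in the L\'evy metric.

This function is injective by Proposition \ref{prop:Ct}, and $\Theta$
is compact. Hence for each $\epsilon > 0$ there is a $\delta > 0$ such
that two parameters are within $\epsilon$ whenever their laws are within
$2\delta$. If the empirical distribution function is uniformly within
$\delta$ of the true one, then their L\'evy distance is at most
$\delta$, and so $\| \widehat \theta - \theta \| \leq \epsilon$. By the
Dvoretzky--Kiefer--Wolfowitz inequality in the form of Massart
\cite{Massart}, the uniform distance exceeds $\delta$ with probability
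at most $2e^{-2N\delta^2}$. This proves the first claim.

Since $\log K = o(N)$, the union bound gives
$\max_j |\widehat m(c_j) - m(c_j)| \to 0$ in probability. For small
$\epsilon > 0$, strict monotonicity gives
$m(\vartheta - \epsilon) > 1 > m(\vartheta + \epsilon)$. With
probability tending to 1, we therefore have $\widehat m(c_j) > 1$ for
all $c_j \leq \vartheta - \epsilon$, and $\widehat m(c_j) < 1$ for all
$c_j \geq \vartheta + \epsilon$. On this event
$|\widehat \vartheta - \vartheta|
\leq \epsilon + \max_j (c_{j+1} - c_j)$.
\end{proof}

\end{document}
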